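# The Oracle Complexity of Regression-Based Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for contextual bandits and active learning need the largest prediction made by any model that nearly minimizes the square loss. They compute it, to precision $\alpha$, by repeated calls to a regression oracle. We determine how many calls are needed. For an arbitrary model class, $1+\lceil\log_2(1/\alpha)\rceil$ calls suffice if the loss tolerance may be doubled, an exponential improvement on earlier methods. For every enlargement of the tolerance we find the optimal number of calls up to a factor of three, and we show that some enlargement is necessary. For convex classes no enlargement is needed, and binary search turns out to be suboptimal: the deterministic complexity is $\sqrt{2\log_2(1/\alpha)}\pm O(\log\log(1/\alpha))$. The lower bounds hold for algorithms that submit arbitrary weighted datasets.

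## 1. Introduction

We study the cost of turning a least-squares solver into a confidence interval. Given a model class and some data, the *version space* consists of the models whose square loss is within a tolerance $\beta$ of the best. The extreme predictions of these models at a new point are confidence bounds for the true mean. The RegCB algorithms of Foster et al. (2018) compute such bounds for every action in every round. Minimax regret can now be attained without them (Foster & Rakhlin, 2020; Simchi-Levi & Xu, 2020), but they remain the main computational step in gap-adaptive contextual bandits (Foster et al., 2020) and in regression-based active learning (Krishnamurthy et al., 2017; Zhu & Nowak, 2022a;b).

Two procedures are in use. Both add one artificial example to the data and refit. For convex classes, the BinSearch procedure of Foster et al. (2018) fixes the label of this example and bisects on its weight, reaching precision $\alpha$ in $O(\log(1/\alpha))$ calls. For general classes, Krishnamurthy et al. (2017) also vary the label, and they allow the tolerance to grow by a constant factor. We take both of these ideas from them. Their procedure uses $O(\alpha^{-2}\log(1/\alpha))$ calls, and this is the count on which the later work relies (Foster et al., 2018, quote $O(1/\alpha)$). Trees, sparse linear models, neural networks and finite classes all fall in the expensive case. We know of no lower bound for either case.

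In this paper we show that neither procedure is optimal, and we find the optimal rates.

| Class | Tolerance | Earlier | This paper |
|---|---|---|---|
| Arbitrary | May grow by a factor $1+\eta$ | $\mathrm{poly}(1/\alpha)$, for constant $\eta$ | $\Theta\Big(1+\frac{\log(1/\alpha)}{\log(1+\sqrt\eta)}\Big)$ |
| Arbitrary | Exact | – | No bound in terms of $\alpha$ exists |
| Convex | Exact | $O(\log(1/\alpha))$ | $\sqrt{2\log_2(1/\alpha)}\pm O(\log\log(1/\alpha))$ |

In Section 3 we give the two algorithms. The first uses the target update of Morrison (1968) for constrained optimization by least squares, shifted by the tolerance and combined with a geometric schedule of weights. Geometrically shrinking ellipsoids play a similar role in the work of Eisenbrand et al. (2011) on the closest vector problem.

The second algorithm solves a scalar convex equation, as level-set methods do (Aravkin et al., 2019). The minimax study of such equations goes back to Gross & Johnson (1959). Wang et al. (2026) show that with values and subgradients at chosen points, the best error after $N$ queries is $\exp(-N\log N+O(N))$. A regression call is a proximal query, and we show that this reduces the error to $2^{-(1+o(1))N^2/2}$.

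In Section 4 we state the matching lower bounds. Finally, in Section 5 we check that RegCB keeps its regret guarantee when run with the new subroutine. The paper is theoretical and reports no experiments. Proofs are in Appendix A.

## 2. Preliminaries

Let $\mathcal F$ be a nonempty class of predictors $f:\mathcal X\times\mathcal A\to[0,1]$. We assume it is closed in the topology of pointwise convergence, so that all extrema below are attained. An instance consists of $\mathcal F$, a history $H=\{(x_i,a_i,r_i)\}_{i=1}^n$, a target pair $(x,a)$ and a tolerance $\beta>0$. Write

$$R(f)=\sum_{i=1}^n\big(f(x_i,a_i)-r_i\big)^2,\qquad R_{\min}=\min_{f\in\mathcal F}R(f),$$

$$\mathrm{High}(\beta)=\max\{f(x,a): f\in\mathcal F,\ R(f)\le R_{\min}+\beta\}.$$

The lower confidence bound reduces to the upper one by replacing each prediction and label $y$ with $1-y$.

**Definition 1.** A number $\hat z$ is *$(\alpha,\eta)$-accurate* if

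$$\mathrm{High}(\beta)\le\hat z\le\mathrm{High}\big((1+\eta)\beta\big)+\alpha .$$

We call $\alpha\in(0,1)$ the *precision* and $\eta\ge0$ the *slack*.

An accurate number is always a valid confidence bound. The case $\eta=0$ is the task solved by BinSearch, up to a shift and a factor of two in $\alpha$.

**Regression Oracle.** The oracle receives finitely many examples $(w,x',a',y)$, with weights $w\ge0$ and labels $y\in\mathbb R$. It returns a minimizer over $\mathcal F$ of $\sum w\,(f(x',a')-y)^2$, breaking ties by an arbitrary fixed rule. An algorithm knows everything about the instance except $\mathcal F$, which it accesses only through the oracle. It may evaluate the returned predictors anywhere. We count calls in the worst case over instances.

**Probes.** Our algorithms spend one call to find $R_{\min}$. This lets them evaluate the normalized excess loss $\mathcal E(f)=(R(f)-R_{\min})/\beta$. Every other call is a *probe*,

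$$\mathrm{Probe}(w,y)\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \mathcal E(f)+\frac w2\big(f(x,a)-y\big)^2,$$

which adds to $H$ one example of weight $w\beta/2$.

## 3. Algorithms

Both algorithms choose the label and the weight of each probe together, according to how much uncertainty remains.

### 3.1 General Classes

Algorithm 1 uses its current upper bound as the label. If the optimal objective is large, no model in the version space predicts near the label, and the bound can be lowered. If the objective is small, the minimizer has small loss and predicts near the label, so the bound is already nearly tight. One update handles both cases.

> **Algorithm 1** LabelDescent
>
> **Input:** $H$, $(x,a)$, $\beta$, precision $\alpha$, slack $\eta>0$.
>
> 1. Compute $R_{\min}$. Set $h_0=1$, $\varepsilon_k=(1+\sqrt\eta)^{-k}$ and $J=\lceil\ln(1/\alpha)/\ln(1+\sqrt\eta)\rceil$.
> 2. For $k=1,\dots,J$:
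>    - $f\gets\mathrm{Probe}(2/\varepsilon_k^2,\ h_{k-1})$.
>    - $V_k\gets\mathcal E(f)+(f(x,a)-h_{k-1})^2/\varepsilon_k^2$.
>    - $h_k\gets h_{k-1}-\varepsilon_k\sqrt{(V_k-1)_+}$.
> 3. Return $h_J$.

**Theorem 1.** *For every class $\mathcal F$, Algorithm 1 returns an $(\alpha,\eta)$-accurate number after*

$$1+\left\lceil\frac{\ln(1/\alpha)}{\ln(1+\sqrt\eta)}\right\rceil$$

*oracle calls. All its probe labels lie in $[0,1]$.*

**Discussion.** With $\eta=1$, each probe gains one bit of precision, so eleven calls give precision $10^{-3}$ for any class.

Optimization errors do not accumulate. Suppose each $V_k$ is replaced by a number in $[V_k,V_k+\rho]$, where $0\le\rho<1$. The proof shows that the output then lies between $\mathrm{High}((1-\rho)\beta)$ and $\mathrm{High}((1+\eta)\beta)+\alpha$. An oracle with additive error $\rho\beta/2$ supplies such a number if we add $\rho/2$ to the computed value.

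### 3.2 Convex Classes

As in Foster et al. (2018), we work with the profile

$$\phi(z)=\min\{\mathcal E(f): f\in\mathcal F,\ f(x,a)=z\},$$

which is convex when $\mathcal F$ is. The goal is $z^\star=\mathrm{High}(\beta)$, the largest $z$ with $\phi(z)\le1$. We record the answer $f$ to $\mathrm{Probe}(w,y)$ as the triple

$$z=f(x,a),\qquad v=\mathcal E(f),\qquad s=w(y-z).$$

Then $v=\phi(z)$ and $s\in\partial\phi(z)$. A probe therefore intersects the graph of $\partial\phi$ with the line $s=w(y-z)$, and we are free to choose this line.

Suppose we know $z^\star$ up to $\varepsilon$, and the slope of $\phi$ there up to $d$. A horizontal line halves $d$. A vertical line gives a Newton step, which multiplies $\varepsilon$ by about $d$. The main observation is that a suitably tilted line does both in one call. The $k$-th such call gains about $k$ bits, so $J$ calls gain about $J^2/2$ bits.

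> **Algorithm 2** TiltedSearch
>
> **Input:** $H$, $(x,a)$, $\beta$, precision $\alpha$.
>
> 1. Compute $R_{\min}$. Set $J=\lceil\sqrt{2\log_2(1/\alpha)}\rceil$, $M=2J$ and $\xi=1/(12J)$.
> 2. Set $w_{\rm H}=1/\alpha$ and $(z_{\rm H},v_{\rm H},s_{\rm H})\gets\mathrm{Probe}(w_{\rm H},2)$. If $v_{\rm H}\le1$, return $z_{\rm H}+\alpha$.
> 3. Set $w_{\rm L}=1/2$ and $(z_{\rm L},v_{\rm L},s_{\rm L})\gets\mathrm{Probe}(w_{\rm L},2)$.
> 4. While $w_{\rm H}>(1+\xi)w_{\rm L}$:
>    - $w\gets\sqrt{w_{\rm L}w_{\rm H}}$ and $(z,v,s)\gets\mathrm{Probe}(w,2)$.
>    - Store $(w,z,v,s)$ in the L-variables if $v\le1$, and in the H-variables otherwise.
> 5. Set $h=z_{\rm L}+(1-v_{\rm L})/s_{\rm L}$, $\ \varepsilon=2\xi^2$, $\ b=s_{\rm L}$, $\ d=\xi s_{\rm L}$.
> 6. Repeat $J$ times:
>    - $w\gets d/(M\varepsilon)$ and $(z,v,s)\gets\mathrm{Probe}\big(w,\ h+(b+d/2)/w\big)$.
>    - $h\gets z+(1-v)/s$ and $\varepsilon\gets M\varepsilon d/s_{\rm L}$.
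>    - If $v\le1$, then $b\gets b+d/2$.
>    - $d\gets(1/2+1/M)\,d$.
> 7. Return $h$.

**Theorem 2.** *For every convex class $\mathcal F$, Algorithm 2 returns an $(\alpha,0)$-accurate number after at most*

$$J+3+\big\lceil\log_2\big(24J\ln(2/\alpha)\big)\big\rceil=\sqrt{2\log_2(1/\alpha)}+O\big(\log\log(1/\alpha)\big)$$

*oracle calls. All its probe labels lie in $[0,2]$.*

**Discussion.** No smoothness of $\phi$ is assumed. Because of the additive term, the gain over BinSearch matters mainly at high precision. If slack $\eta=1$ is acceptable, a shortened run of Steps 1–4 suffices and costs $O(\log\log(1/\alpha))$ calls (Remark 1 in Appendix A.2).

## 4. Lower Bounds

Theorems 3 and 4 place no restriction on the calls. An algorithm may reweight, relabel or discard the history, and it may add any number of examples.

### 4.1 General Classes

**Theorem 3.** *Let $\alpha\in(0,1)$, $\eta\ge0$ and $\delta\in[0,1/2)$. Suppose that on every instance a randomized algorithm makes at most $N$ calls and is $(\alpha,\eta)$-accurate with probability at least $1-\delta$. Then*

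$$2N\operatorname{arsinh}\sqrt\eta\ \ge\ (1-2\delta)\ln(1/\alpha).$$

*In particular, no finite $N$ is possible when $\eta=0$.*

The proof hides one good predictor behind a wall of predictors whose loss is slightly too large. A call inspects an ellipsoid that cannot cross the wall. Such an ellipsoid covers the possible predictions of the hidden model only over a bounded range on a logarithmic scale.

**Discussion.** For $t\ge0$ we have $(t+\sqrt{1+t^2})^2\le1+2t+2t^2+t^3\le(1+t)^3$, so $2\operatorname{arsinh}t\le3\ln(1+t)$. Thus, for all $\alpha$ and all $\eta>0$, Algorithm 1 uses at most three times the optimal deterministic number of calls, plus two. For small slack the complexity is $\Theta(\eta^{-1/2}\log(1/\alpha))$.

Guarantees for non-convex classes are often quoted without mention of slack. Theorem 3 shows that a count depending only on $\alpha$ cannot hold without it.

### 4.2 Convex Classes

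**Theorem 4.** *Let $J\ge2$ be an integer with $J+2\log_2J+10\le\sqrt{2\log_2(1/\alpha)}$. There is a finite family of convex classes on a two-point domain, with a common history, target and tolerance, such that the following hold.*

1. *Every deterministic $(\alpha,0)$-accurate algorithm makes at least $J$ calls on some member.*
2. *For fixed $c<1/2$, a randomized algorithm making at most $cJ$ calls is $(\alpha,0)$-accurate on a uniformly random member with probability $o(1)$ as $J\to\infty$.*

Together, Theorems 2 and 4 determine the deterministic complexity up to an additive $O(\log\log(1/\alpha))$. Asymptotically, randomization can save at most a factor of two. The proof uses a resisting oracle in the sense of Nemirovski & Yudin (1983), which repeatedly shaves one corner of a polygon.

The same construction shows that the logarithmic cost of BinSearch is forced by its fixed label.

**Proposition 1.** *Consider a deterministic algorithm whose calls all consist of $H$ and one example $(w,x,a,2)$ with $w\ge0$. If it is $(\alpha,0)$-accurate for all convex classes, it makes at least $\log_{200}\big(1/(640\alpha)\big)$ calls in the worst case.*

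## 5. Regret Guarantees

We now check that slack does no statistical harm in the setting of Foster et al. (2018). There are $K$ actions, and the pairs $(x_t,r_t)$, with $r_t\in[0,1]^K$, are i.i.d. The class is finite with $|\mathcal F|\ge2$, and it contains the mean reward function $f^\star$. Regret is measured against the greedy policy of $f^\star$. Their *implicit exploration coefficient* $L_{2,0}$ is the least constant such that, for all $f\in\mathcal F$,

$$\|f-f^\star\|_\infty^2\le\frac{L_{2,0}}K\,\mathbb E_x\sum_{a\in\arg\max f^\star(x,\cdot)}\big(f(x,a)-f^\star(x,a)\big)^2 .$$

Their elimination algorithm starts epoch $m$ at round $\tau_m=2^{m-1}$. Within the epoch it computes confidence bounds from the rounds before $\tau_m$. It plays uniformly among the actions whose upper bound is at least every lower bound.

**Corollary 1.** *Let $T\ge2$. Compute the bounds by Algorithm 1 with $\eta=1$, $\alpha=T^{-1/2}$ and $\beta=16\ln(2|\mathcal F|T^2/\delta)$. With probability at least $1-\delta$, the regret after $T$ rounds is*

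$$O\Big(\sqrt{TL_{2,0}\log(|\mathcal F|T/\delta)}\Big).$$

*The algorithm makes $2K\lceil\frac12\log_2T\rceil$ calls per round, and one more per epoch.*

This is the rate of their Theorem 3, which assumes exact confidence bounds. At this precision the earlier subroutine for non-convex classes needs polynomially many calls in $T$ per round.

## 6. Conclusion and Discussion

With constant slack, a confidence bound costs logarithmically many regression calls for any class. Convexity removes the need for slack and reduces the cost to the square root of a logarithm. Three questions remain.

- Does randomization improve the leading constant for convex classes?
- Is $O(\log\log(1/\alpha))$ optimal for convex classes with constant slack?
- What is the complexity when the version space is cut out by many loss constraints, as in Krishnamurthy et al. (2019)?

## References

Aravkin, A., Burke, J., Drusvyatskiy, D., Friedlander, M., and Roy, S. Level-set methods for convex optimization. *Mathematical Programming*, 174, 2019.

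Eisenbrand, F., Hähnle, N., and Niemeier, M. Covering cubes and the closest vector problem. *SoCG*, 2011.

Foster, D. J., Agarwal, A., Dudík, M., Luo, H., and Schapire, R. E. Practical contextual bandits with regression oracles. arXiv:1803.01088, 2018.

Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. arXiv:2002.04926, 2020.

Foster, D. J., Rakhlin, A., Simchi-Levi, D., and Xu, Y. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.

Gross, O. and Johnson, S. M. Sequential minimax search for a zero of a convex function. *Math. Comp.*, 13:44–51, 1959.

Krishnamurthy, A., Agarwal, A., Huang, T.-K., Daumé III, H., and Langford, J. Active learning for cost-sensitive classification. *ICML*, 2017. Journal version, with a different subroutine: *JMLR*, 20(65), 2019.

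McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Morrison, D. D. Optimization by least squares. *SIAM J. Numer. Anal.*, 5:83–88, 1968.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Simchi-Levi, D. and Xu, Y. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. arXiv:2003.12699, 2020.

Wang, J., Chen, H., and Xia, Y. Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638, 2026.

Zhu, Y. and Nowak, R. Efficient active learning with abstention. arXiv:2204.00043, 2022a.

Zhu, Y. and Nowak, R. Active learning with neural networks: Insights from nonparametric statistics. arXiv:2210.08367, 2022b.

## A. Proofs

### A.1 Proofs from Section 3.1

**Proof of Theorem 1.** We prove the version with optimization error. Let $V_k$ be the exact optimal value of the $k$-th probe, and suppose the update uses some $V\in[V_k,V_k+\rho]$. The theorem is the case $\rho=0$. Put $z^-=\mathrm{High}((1-\rho)\beta)$ and $z^+=\mathrm{High}((1+\eta)\beta)$. We show by induction that

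$$z^-\le h_k\le z^++\varepsilon_k .$$

This holds for $k=0$, since $h_0=\varepsilon_0=1$.

Some predictor with $\mathcal E\le1-\rho$ predicts $z^-$. Hence $V\le1+(h_{k-1}-z^-)^2/\varepsilon_k^2$. As $h_{k-1}\ge z^-$, this gives $\varepsilon_k\sqrt{(V-1)_+}\le h_{k-1}-z^-$, that is, $h_k\ge z^-$.

For the other inequality, suppose first that $V>1+\eta$. Then

$$h_k\le z^++\varepsilon_{k-1}-\sqrt\eta\,\varepsilon_k=z^++\varepsilon_k .$$

Suppose instead that $V\le1+\eta$. Both terms of the objective are nonnegative, so an exact minimizer $f$ has $\mathcal E(f)\le1+\eta$ and $|f(x,a)-h_{k-1}|\le\varepsilon_k\sqrt V$. Thus $z^+\ge h_{k-1}-\varepsilon_k\sqrt V$, and

$$h_k-z^+\le\varepsilon_k\big(\sqrt V-\sqrt{(V-1)_+}\big)\le\varepsilon_k .$$

Finally, $\varepsilon_J\le\alpha$, and $0\le z^-\le h_k\le h_0=1$ for all $k$. ∎

### A.2 Proofs from Section 3.2

The set $\{(f(x,a),t):f\in\mathcal F,\ t\ge\mathcal E(f)\}$ is closed and convex. So $\phi$ is convex and lower semicontinuous on a compact interval, and is therefore continuous there. Its minimum is $0$. We set $\phi=\infty$ outside this interval.

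The value $z$ returned by a probe minimizes $\phi(z)+\frac w2(z-y)^2$, which gives $v=\phi(z)$ and $s\in\partial\phi(z)$. If $s>0$, then $1\ge\phi(z^\star)\ge v+s(z^\star-z)$ yields

$$z^\star\le z+(1-v)/s.\tag{1}$$

By (1) and the definition of $z^\star$, a probe with $s>0$ has $v\le1$ if and only if $z\le z^\star$.

**Proof of Theorem 2.** Every probe with label $2$ has $s\ge w>0$. If the algorithm returns in Step 2, then $z_{\rm H}\le z^\star\le z_{\rm H}+\alpha$ by (1), and the output is accurate.

Otherwise $z^\star<z_{\rm H}$. By continuity $\phi(z^\star)=1$, so $z^\star$ lies strictly between a minimizer of $\phi$ and $z_{\rm H}$. Let $s^\star$ be the right derivative of $\phi$ at $z^\star$, which is its largest subgradient there. Every probe satisfies

$$z\le z^\star\Rightarrow s\le s^\star,\qquad z>z^\star\Rightarrow s\ge s^\star.\tag{2}$$

Also $v\ge1+s^\star(z-z^\star)$. Together with (1), this gives, for $s>0$,

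$$0\le z+\frac{1-v}s-z^\star\le\frac{(s^\star-s)(z^\star-z)}s.\tag{3}$$

**Initialization.** Comparing the probe in Step 3 with a minimizer of $R$ gives $v_{\rm L}\le\frac14(2^2-1^2)<1$. Hence $z_{\rm L}\le z^\star<z_{\rm H}$ throughout Step 4.

Each iteration halves $\ln(w_{\rm H}/w_{\rm L})$, which starts at $\ln(2/\alpha)$. Since $\ln(1+\xi)\ge1/(24J)$, there are at most $\lceil\log_2(24J\ln(2/\alpha))\rceil$ iterations. This proves the bound on the number of calls.

After Step 4, (2) gives

$$s_{\rm L}\le s^\star\le s_{\rm H}=w_{\rm H}(2-z_{\rm H})\le(1+\xi)w_{\rm L}(2-z_{\rm L})=(1+\xi)s_{\rm L}.$$

From $s_{\rm L}\le s_{\rm H}$ we also get $2-z_{\rm L}\le(1+\xi)(2-z_{\rm H})$, so $z_{\rm H}-z_{\rm L}\le2\xi$. By (3), Step 5 establishes the invariant

$$h-\varepsilon\le z^\star\le h,\qquad s_{\rm L}\le b\le s^\star\le b+d.\tag{4}$$

**The invariant is preserved.** Consider an iteration of Step 6, with label $y$. Define

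$$m=w(y-z^\star)=b+\frac d2+w(h-z^\star).$$

By (4) and the choice of $w$,

$$m\in\Big[b+\frac d2,\ b+\frac d2+\frac dM\Big]\subseteq[b,b+d].$$

The answer satisfies $s-m=w(z^\star-z)$. So by (2), either $z\le z^\star$ and $m\le s\le s^\star$, or $z>z^\star$ and $s^\star\le s<m$. In both cases $s\in[b,b+d]$. In particular $s\ge s_{\rm L}>0$, so the first case occurs exactly when $v\le1$.

In the first case $s^\star\in[b+d/2,\ b+d]$. In the second, $s^\star\in[b,\ b+d/2+d/M]$. This justifies the updates of $b$ and $d$. By (3), the new value of $h$ satisfies

$$0\le h-z^\star\le\frac{(s^\star-s)(s-m)}{ws}\le\frac{d^2}{ws_{\rm L}}=\frac{M\varepsilon d}{s_{\rm L}},$$

and the right-hand side is the new value of $\varepsilon$.

**Precision.** Let $\varepsilon_k,d_k$ be the values after $k$ iterations. For $k\le J$,

$$d_k=\xi s_{\rm L}2^{-k}(1+1/J)^k\le3\xi s_{\rm L}2^{-k}.$$

Hence $\varepsilon_{k+1}/\varepsilon_k\le3M\xi2^{-k}=2^{-k-1}$, and $\varepsilon_J\le2^{-J(J+1)/2}\le\alpha$. By (4) the output is accurate.

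**Labels.** The ratio $\varepsilon_k/d_k$ does not increase, so $1/w\le M\varepsilon_0/d_0=1/(3s_{\rm L})$ in Step 6. Also $b+d/2\le s^\star+d_0/2\le2s_{\rm L}$ and $0\le h\le1+2\xi^2$. Hence $0\le y\le1+2\xi^2+2/3<2$. ∎

**Remark 1.** For slack $\eta=1$, stop Step 4 once $w_{\rm H}\le2w_{\rm L}$, and return $\hat z=\min\{z_{\rm H},\ z_{\rm L}+(1-v_{\rm L})/s_{\rm L}\}$. Then $\hat z\ge z^\star$ by (1). Since $s_{\rm H}\le2s_{\rm L}$, we also have $\phi(\hat z)\le v_{\rm L}+s_{\rm H}(\hat z-z_{\rm L})\le2$, so $\hat z\le\mathrm{High}(2\beta)$.

### A.3 Proofs from Section 4.1

Fix $\gamma\in(0,1)$ and $n\ge1$, and put

$$\beta=\frac1{4(1+\eta+\gamma)},\qquad\Lambda=2\operatorname{arcosh}\sqrt{\frac{1+\eta+\gamma}{1-\gamma}} .$$

The domain consists of the target and $n$ other pairs. The history contains each of the other pairs once, with reward $1/2$. We identify a predictor with $(v,z)\in[-\frac12,\frac12]^n\times[0,1]$, where $v$ is its vector of residuals and $z$ is its prediction at the target. Thus $R=\|v\|_2^2$. Define

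$$\mathcal F_0=\{(v,z):z=0\ \text{ or }\ \|v\|_2\ge1/2\}.$$

The hidden predictor is $g=(\sqrt{\beta/n}\,\sigma,\ \zeta)$. Here $\sigma$ is uniform on $\{\pm1\}^n$, and independently $\ln\zeta$ is uniform on $(\ln\alpha,0)$.

Up to an additive constant, the objective of any call has the form

$$Q(v,z)=\sum_{i=1}^nw_i(v_i-c_i)^2+w(z-y)^2,\qquad w_i,w\ge0 .$$

Let $V=\min_{\mathcal F_0}Q$. We say that the call *detects* $g$ if $Q(g)<V$.

**Lemma 1.** *A fixed call detects $g$ with probability at most $\Lambda/\ln(1/\alpha)+e^{-\gamma^2n/2}$.*

**Proof.** We may assume that some realization of $g$ is detected. For $z\in[0,1]$ let $D_z=\{v\in\mathbb R^n:Q(v,z)<V\}$. Each $D_z$ is convex and avoids the sphere $\|v\|_2=1/2$. By assumption, one of these sets meets the open ball of radius $1/2$, and so lies inside it. It follows that all $w_i$ are positive and that $c=(c_i)$ lies in the ball.

Every nonempty $D_z$ is an ellipsoid centered at $c$, so it too lies in the ball. Its longest semi-axis is $\sqrt{\psi(z)}$, where

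$$\psi(z)=\frac{V-w(z-y)^2}{\min_iw_i}.$$

Hence $\psi\le1/4$ on $[0,1]$. Moreover $\psi(0)\le0$, because $(c,0)\in\mathcal F_0$.

Call $z$ *wide* if $\psi(z)\ge(1-\gamma)\beta$. Let $0<z_1<z_2\le1$ be wide, with midpoint $m$. Quadratic interpolation at $0,z_1,z_2$ gives

$$\frac14\ge\psi(m)=-\frac{(z_2-z_1)^2}{4z_1z_2}\psi(0)+\frac m{2z_1}\psi(z_1)+\frac m{2z_2}\psi(z_2)\ge(1-\gamma)\beta\,\frac{m^2}{z_1z_2}.$$

Since $m^2/(z_1z_2)=\cosh^2\big(\frac12\ln(z_2/z_1)\big)$, we get $\ln(z_2/z_1)\le\Lambda$. So $\zeta$ is wide with probability at most $\Lambda/\ln(1/\alpha)$.

Now fix a value of $\zeta$ that is not wide. Let $S$ be the set of detected sign vectors, and assume it is nonempty. Write $\operatorname{dist}$ for Hamming distance. For $\sigma,\sigma'\in S$,

$$\frac{4\beta}n\operatorname{dist}(\sigma,\sigma')\le4\psi(\zeta)<4(1-\gamma)\beta .$$

Therefore the function $\operatorname{dist}(\cdot,S)$ vanishes on $S$ and exceeds $\gamma n$ on $-S$. On one of these two sets it lies at least $\gamma n/2$ to one side of its mean. By McDiarmid's (1989) inequality, a 1-Lipschitz function on the cube has a one-sided deviation of at least $t$ with probability at most $e^{-2t^2/n}$. Hence $\Pr(S)=\Pr(-S)\le e^{-\gamma^2n/2}$. ∎

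**Proof of Theorem 3.** Fix an oracle for $\mathcal F_0$. Let the oracle for $\mathcal F_0\cup\{g\}$ return $g$ on calls that detect it, and give the same answer as the first oracle on all other calls.

Both classes have $R_{\min}=0$. Since $(1+\eta)\beta<1/4$, an accurate output for $\mathcal F_0$ is at most $\alpha$. Since $R(g)=\beta$, an accurate output for $\mathcal F_0\cup\{g\}$ is at least $\zeta>\alpha$.

Run the algorithm on both classes with the same random bits. The outputs must differ with probability at least $1-2\delta$. They can differ only if a call in the run on $\mathcal F_0$ detects $g$, and these calls are independent of $g$. By Lemma 1,

$$1-2\delta\le N\Big(\frac\Lambda{\ln(1/\alpha)}+e^{-\gamma^2n/2}\Big).$$

Let $n\to\infty$ and then $\gamma\to0$. Then $\Lambda\to2\operatorname{arcosh}\sqrt{1+\eta}=2\operatorname{arsinh}\sqrt\eta$. ∎

### A.4 Proofs from Section 4.2

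The domain consists of the target and one other pair. A predictor is a point $X=(z,u)\in[0,1]^2$, where $z$ is the prediction at the target. The history contains both pairs with reward $0$, so $R(X)=z^2+u^2$. We take $\beta=1/20$. In this subsection $\|\cdot\|$ is the maximum norm.

For $t\in[0,1/16]$, let $P(t)$ be the point of the square with $R=1/2$ and first coordinate $1/2-t$. Along this arc, $du/dt=z/u\in[3/4,1]$. So for $\tau>0$,

$$P(t+\tau)-P(t)=\tau\,(-1,\kappa)\quad\text{for some }\kappa\in[3/4,1].\tag{5}$$

For $s\in[1/4,1/2]$ put $\nu_s=(s,1)$. Then

$$\tau/4\le\langle\nu_s,\ P(t+\tau)-P(t)\rangle\le\tau.\tag{6}$$

**Cells.** A *cell* is a triple $(t,I,\ell)$, where $I\subseteq[1/4,1/2]$ is a closed interval of positive length and $\ell>0$. Its *apex* is $P=P(t)$. Its *wedge* and *window* are

$$W=\{X\in\mathbb R^2:\langle\nu_s,X-P\rangle\ge0\ \text{ for all }s\in I\},\qquad B=\{X:\|X-P\|<\ell\}.$$

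The root is the cell $(0,[1/4,1/2],1/16)$. A cell $(t+\tau,I',\ell')$ is an *admissible child* of $(t,I,\ell)$ if, for some $\mu>0$,

$$I'+[-\mu,\mu]\subseteq I,\qquad0<\tau\le\frac{\mu\ell}2,\qquad\ell'\le\frac\tau{4|I|}.\tag{7}$$

Since $\mu\le|I|/2\le1/8$, both $\tau$ and $\ell'$ are at most $\ell/16$. So windows are nested, and every descendant of the root has $t+\ell\le1/16$.

**Lemma 2.** *The wedge $W'$ and window $B'$ of an admissible child satisfy $W\setminus W'\subseteq B$ and $W'\cap B'\subseteq W$.*

**Proof.** Let $X\in W\setminus W'$, and write $X-P=(\Delta z,\Delta u)$. By (6), $\langle\nu_s,X-P\rangle<\tau$ for some $s\in I'$. Since $s\pm\mu\in I$, we also have $\langle\nu_s,X-P\rangle\ge\mu|\Delta z|$. Hence $|\Delta z|<\tau/\mu\le\ell/2$ and $|\Delta u|\le\tau+|\Delta z|/2<\ell$.

Now let $X\in W'\cap B'$, $s\in I$ and $s'\in I'$. With $P'$ the apex of the child,

$$\langle\nu_s,X-P\rangle=\langle\nu_{s'},X-P'\rangle+\langle\nu_s-\nu_{s'},X-P'\rangle+\langle\nu_s,P'-P\rangle\ge-|I|\ell'+\frac\tau4\ge0.\qquad∎$$

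**Classes and oracle.** A chain of admissible cells from the root to depth $j$ defines the convex class

$$C_j=[0,1]^2\cap W_0\cap\dots\cap W_j .$$

Lemma 2 and the nesting of windows give, for every extension of the chain to depth $k\ge j$,

$$C_j\cap B_j=W_j\cap B_j,\qquad C_j\setminus B_j\subseteq C_k\subseteq C_j.\tag{8}$$

Up to a constant, the objective of any call is $Q(X)=w_1(z-y_1)^2+w_2(u-y_2)^2$. Our oracle sets each coordinate of weight zero to $1$ and minimizes over the remaining coordinates. The classes are closed under increasing a coordinate within the square, so the result minimizes $Q$. It is unique by strict convexity.

A call *hits* the cell at depth $j$ if its answer for $C_j$ lies in $B_j$. Otherwise it *misses* the cell.

**Lemma 3.** *The following hold for every chain.*

1. *If a call misses a cell, its answer is the same for that cell and all its descendants.*
2. *If a call hits the cell at depth $j$, then $w_1,w_2>0$, and the answer satisfies $w_1(z-y_1)=s\,w_2(u-y_2)$ for some $s\in I_j$.*
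3. *The class $C_j$ has $\mathrm{High}(\beta)=1/2-t_j$.*

**Proof.** *First claim.* By (8), the answer for $C_j$ belongs to each smaller class $C_k$, so it remains the answer.

*Second claim.* No point of $B_0$ has a coordinate equal to $1$, so both weights are positive. By (8), the answer is a local minimizer of $Q$ on $W_j$. This wedge is the intersection of the two half-planes given by the endpoints of $I_j$. The gradient of $Q$ is therefore a nonnegative combination of their inner normals. So it equals $\lambda\nu_s$ for some $\lambda\ge0$ and $s\in I_j$.

*Third claim.* The minimizer of $R$ on the half-plane $z/2+u\ge3/4$ is $(3/10,3/5)$. This half-plane contains $C_0$, and the point lies in $C_0\setminus B_0$. By (8), every class has $R_{\min}=9/20$, so the version space is $C_j\cap\{R\le1/2\}$. It contains the apex $P_j$, again by (8).

Let $X=P_j+(\Delta z,\Delta u)$ be in the version space. From $\langle P_j,X-P_j\rangle\le0$ we get $\kappa\Delta z+\Delta u\le0$ for some $\kappa\ge3/4$. From $X\in W_j$ we get $s\Delta z+\Delta u\ge0$ for some $s\le1/2$. Subtracting gives $\Delta z\le0$. ∎

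**The tree for Theorem 4.** Cells at depth $j\le J$ have $|I|=d_j$ and $\ell=\ell_j$, where

$$d_j=\frac14\Big(\frac12-\frac1{4J}\Big)^j,\qquad\ell_0=\frac1{16},\qquad\ell_{j+1}=\frac{d_j\ell_j}{128J^2}.$$

Consider a cell at depth $j<J$ whose interval has midpoint $\bar s$. It has $2J$ children, given by

$$\tau=16\,i\,\ell_{j+1}\quad(i=1,\dots,J),\qquad I'=[\bar s-d_{j+1},\ \bar s]\ \text{ or }\ [\bar s,\ \bar s+d_{j+1}].$$

They satisfy (7) with $\mu=d_j/(4J)$. The family in the theorem consists of the classes at depth $J$.

**Lemma 4.** *Every call misses at least $J-1$ of the $2J$ children of a cell.*

**Proof.** By Lemma 3 we may assume $w_1,w_2>0$. Put $\ell'=\ell_{j+1}$ and

$$G_s(X)=\frac{s\,w_2(u-y_2)-w_1(z-y_1)}{w_1+w_2}.$$

This function is affine in $s$ and 1-Lipschitz in $X$. If a child with apex $P'$ is hit, Lemma 3 gives $|G_s(P')|<\ell'$ for some $s\in I'$. If both children with apex $P'$ are hit, this holds for some $s\le\bar s$ and for some $s\ge\bar s$. In that case $|G_{\bar s}(P')|<\ell'$.

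By (5), $G_{\bar s}(P(t))$ increases in $t$ at rate at least $3/16$. Its values at distinct apexes thus differ by at least $3\ell'$. So at most one of the $J$ apexes has both of its children hit. ∎

**Proof of Theorem 4.** For $j\le J$ we have $d_j\ge2^{-j-3}$. Hence

$$\log_2\frac1{16\ell_J}\le\sum_{j=0}^{J-1}(j+10+2\log_2J)<\frac12(J+10+2\log_2J)^2\le\log_2\frac1\alpha .$$

By Lemma 3, sibling leaves with different apexes have values of $\mathrm{High}(\beta)$ at least $16\ell_J>\alpha$ apart. So any one output is accurate for at most one of the $J$ apexes below a given cell at depth $J-1$.

*Deterministic algorithms.* Start at the root. On each call, move to a child that the call misses, and give the answer for that child. By Lemma 3, these answers are correct for all descendants. If the algorithm stops after at most $J-1$ calls, descend arbitrarily to depth $J-1$. Every child of the resulting cell is consistent with the run, and the output is wrong for one of them.

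*Randomized algorithms.* Fix the random bits, and expose a uniformly random path to a leaf one step at a time. If the pending call misses the newly exposed cell, its answer is determined, and we pass to the next call. Otherwise the same call stays pending. After the algorithm stops, use dummy calls with zero weights.

By Lemma 4, each step is a miss with conditional probability at least $(J-1)/(2J)$. The number of misses in the first $J-1$ steps therefore dominates a $\mathrm{Binomial}\big(J-1,\frac{J-1}{2J}\big)$ variable. It is at least $cJ$ with probability $1-o(1)$. On this event the first $J-1$ steps determine the output. The last step is independent of them, so the output is then accurate with conditional probability at most $1/J$. ∎

**Proof of Proposition 1.** We use a different tree, with $d_j=5^{-j}/4$ and $\ell_j=40^{-j}/16$. A cell at depth $j$ has two children. Both have shift $\tau_j=d_j\ell_j/10$, and their intervals are the second and fourth fifths of $I$. They satisfy (7) with $\mu=d_j/5$.

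A call has objective $z^2+u^2+w(z-2)^2$. If it hits a child, then by Lemma 3 its answer $X$ satisfies

$$w=\omega(X,s):=\frac{z-su}{2-z}$$

for some $s$ in that child's interval. On $B_0\times[1/4,1/2]$ we have $|\partial_z\omega|\le1$, $|\partial_u\omega|\le1$ and $\partial_s\omega\le-1/4$.

Suppose a call hits both children. The two answers are within $2\ell_{j+1}$ of each other, while the two values of $s$ differ by at least $d_j/5$. Hence $d_j/20\le4\ell_{j+1}$, that is, $d_j\le2\ell_j$. This is false for every $j$.

So the adversary can answer each call by moving to a missed child. After $N$ calls, the current class and its children are all consistent with the run. By Lemma 3, the value of $\mathrm{High}(\beta)$ for the current class exceeds that for its children by $\tau_N=200^{-N}/640$. Accuracy requires $\tau_N\le\alpha$. ∎

### A.5 Proofs from Section 5

**Proof of Corollary 1.** Let $R_n$ be the loss on the first $n$ rounds, and let $\mathbb E_t$ denote expectation given the rounds before $t$. We use the concentration lemma in Appendix A.4 of Foster et al. (2018), which follows from Freedman's inequality for any rule of choosing actions. It states that with probability at least $1-\delta/2$, for all $f\in\mathcal F$ and $n\le T$,

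$$\sum_{t\le n}\mathbb E_t\big[(f-f^\star)^2(x_t,a_t)\big]\le2\big(R_n(f)-R_n(f^\star)\big)+\beta.\tag{9}$$

Work on this event. The left side of (9) is nonnegative, so $R_n(f^\star)\le\min_fR_n(f)+\beta/2$. By Theorem 1, the computed interval contains $f^\star(x,a)$ for every pair $(x,a)$. Every optimal action is therefore played with probability at least $1/K$. So each summand in (9) is at least $\|f-f^\star\|_\infty^2/L_{2,0}$.

In epoch $m\ge2$, any $f$ with excess loss at most $2\beta$ thus satisfies

$$\|f-f^\star\|_\infty^2\le\frac{5\beta L_{2,0}}{\tau_m-1}.$$

By Theorem 1 again, both computed endpoints are within $\Delta_m=\sqrt{5\beta L_{2,0}/(\tau_m-1)}+\alpha$ of $f^\star(x,a)$. So the mean reward of any action played is within $2\Delta_m$ of the best.

Summing over rounds gives $O\big(\sqrt{T\beta L_{2,0}}+\sqrt T\big)$. By the Azuma–Hoeffding inequality, passing to realized rewards adds $O\big(\sqrt{T\log(2/\delta)}\big)$ with probability at least $1-\delta/2$. The claim follows because $L_{2,0}\ge1$. ∎
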